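\documentclass[a4paper,11pt]{article}
\usepackage[american]{babel}
\usepackage[T1]{fontenc}
\usepackage{a4wide}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{Theorem}{Theorem}
\newtheorem{Lemma}[Theorem]{Lemma}
\newtheorem{Corollary}[Theorem]{Corollary}
\newtheorem{Definition}{Definition}
\newcommand{\equals}{\stackrel{\mathrm{def}}{=}}
\newcommand{\EDF}{\textrm{EDF}}
\newcommand{\poly}{\mathrm{poly}}
\newcommand{\ins}[1]{\textup{\textsc{#1}}}

\begin{document}

\title{Exact Feasibility Tests for Global \EDF{} upon Unrelated Multiprocessors: A Classification of the Platforms}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We study the problem of deciding whether global \EDF{} meets all the deadlines of an asynchronous periodic task system upon unrelated processors. Time is continuous and the jobs take, in priority order, their fastest free processor. The known exact tests follow the schedule until it repeats or misses a deadline, which may take exponentially many hyperperiods. We determine for which platforms this can be avoided, measuring running times in the size of the input and the number of jobs of \emph{one} hyperperiod. \textit{(i)} For constrained deadlines, the problem is polynomial if the positive execution rates agree with a matrix of rank one, as for identical or uniform processors with or without affinities. It is strongly NP-complete for \emph{every} other matrix of rates. \textit{(ii)} For arbitrary deadlines, the same dichotomy holds if the set of processors occupied by a collection of jobs does not depend on their priority order. The problem is PSPACE-hard for \emph{every} other matrix, and it is undecidable upon a platform of three processors. The polynomial test uses a recent algorithm for fixed points of $\ell_1$-nonexpansive maps.
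\end{abstract}

\section{Introduction}

The releases of a periodic task system repeat with period $P$, the least common multiple of the task periods, called the \emph{hyperperiod}. The schedule need not repeat at once, because work left over from one hyperperiod delays the jobs of the next. An exact test for a given scheduler therefore faces two difficulties: a hyperperiod may contain many jobs, and many hyperperiods may pass before the schedule settles or misses a deadline.

The first difficulty makes the problem coNP-hard already upon one processor~\cite{LM}, and designers avoid it by choosing periods with a small common multiple. This choice does not remove the second. Under global Earliest Deadline First (\EDF), four tasks with the same period can need more than forty hyperperiods to settle upon two identical processors~\cite{GM}. This paper is about the second difficulty. We ask whether there is an exact test whose cost is polynomial in the cost of simulating one hyperperiod.

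\paragraph{Related research.}
Cucu and Goossens~\cite{CG} (see also the journal version~\cite{CG11}) initiated the study of exact tests upon unrelated processors. They bounded the transient phase of task-level fixed-priority schedulers and left the case of \EDF{} open. For \EDF{} they proposed to simulate until two consecutive hyperperiods begin in the same state. For identical processors and constrained deadlines, Goossens and Meumeu Yomsi~\cite{GM} proved that $1+\sum_iC_i$ hyperperiods after the last offset suffice, where the $C_i$ are the execution requirements. Other intervals for identical processors are given in~\cite{NMG,GGC}. Ahmed and Anderson~\cite{AA} compute exact tardiness bounds upon identical processors in pseudo-polynomial time when every period divides the largest one. To our knowledge, no polynomial-time exact test was known even for identical processors and a common period. The PSPACE-completeness result of~\cite{GGL} concerns a different problem, with sporadic tasks and general schedulers.

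We use several ideas from elsewhere. Predictability is due to Ha and Liu~\cite{HL} for identical processors and to~\cite{CG,CG10} for independent jobs upon unrelated ones. The passage from monotonicity and conservation to $\ell_1$-nonexpansiveness is that of Crandall and Tartar~\cite{CT}. Fan and Kim~\cite{FK}, and Chen and Daskalakis~\cite{CD} in a real-arithmetic model, recently showed how to approximate fixed points of $\ell_1$-nonexpansive maps in polynomial time. Haslebacher~\cite{Has} used discounting to extract an exact answer from such a fixed point for the ARRIVAL problem. Hiding a witness in a fixed point of a monotone function of one variable is an idea of Etessami et al.~\cite{EPRY}, and the simulation of machines by piecewise affine maps is classical~\cite{Moore,KCG}.

\paragraph{This research.}
We show that the answer depends on two properties of the matrix of execution rates. A platform is \emph{balanced} if its positive rates agree with a matrix of rank one. It is \emph{commutative} if the set of processors that a collection of jobs occupies does not depend on their priority order. With running times measured in the input size and the number of jobs of one hyperperiod, deciding \EDF-feasibility upon each fixed platform has the following complexity.

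\begin{center}
\begin{tabular}{l|cc}
 & balanced & unbalanced\\ \hline
constrained deadlines & polynomial & NP-complete\\
arbitrary deadlines, commutative platform & polynomial & NP-complete\\
arbitrary deadlines, non-commutative platform & PSPACE-hard & PSPACE-hard
\end{tabular}
\end{center}

In particular, upon identical and uniform processors the transient phase can be skipped. The lower bounds hold for each platform of the class, with only $O(n)$ jobs per hyperperiod for $n$ tasks. The lower right class contains platforms upon which the problem is undecidable. One of them has three processors and rates $1$ and $2$ only.

For the first two rows we also give a feasibility interval, which is what~\cite{CG} lacked for \EDF. For the third row we show that a feasible schedule may have least period $2P$, so that the \EDF{} test of~\cite{CG} does not always terminate.

\paragraph{Organization.}
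Section~\ref{sec:model} fixes the model. Section~\ref{sec:per} studies the map that takes one hyperperiod to the next, and Section~\ref{sec:tests} derives the tests from it. Section~\ref{sec:hard} proves the lower bounds and Section~\ref{sec:concl} concludes.

\section{Definitions and assumptions}\label{sec:model}

A \emph{platform} $\pi$ has processors $1,\dots,m$ and a finite set of task \emph{types}. A job of type $a$ executes on processor $p$ at the integer rate $s_{a,p}\ge0$. The set $E_a\equals\{p\mid s_{a,p}>0\}$ of \emph{eligible} processors is nonempty. Type $a$ orders $E_a$ by decreasing rate, ties being broken by processor index. The \emph{graph} of $\pi$ joins each type to its eligible processors. Our upper bounds allow $\pi$ to be part of the input, so each task may have its own type. In our lower bounds $\pi$ is fixed.

A system $\tau$ has $n$ tasks. Task $\tau_i$ has a type, an integer offset $O_i\ge0$, and positive integers $C_i$, $D_i$, $T_i$. At each instant $O_i+kT_i$, $k\ge0$, it releases a job that needs $C_i$ units of work and is due $D_i$ time units later. Deadlines are \emph{constrained} if $D_i\le T_i$ for all $i$, and \emph{arbitrary} if no relation is imposed. We put $O_{\max}\equals\max_iO_i$ and $x^+\equals\max(x,0)$.

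\begin{Definition}[Global \EDF]
A job is \emph{ready} if it is released and unfinished, and if all earlier jobs of its task are finished (the FIFO rule). At each instant the ready jobs are served in order of absolute deadline, ties being broken by task index. Each takes its first eligible processor that is still free, if there is one. The system is \emph{\EDF-feasible} if no deadline is ever missed.
\end{Definition}

This is the scheduler of~\cite{CG}. We let time be continuous, so that a processor is reassigned as soon as its job finishes, whereas~\cite{CG} takes decisions at integer instants. The two models coincide when all rates are $0$ or $1$.

\begin{Definition}[Balanced platform]
A platform is \emph{balanced} if there are positive numbers $w_a$ and $v_p$ such that $w_as_{a,p}=v_p$ whenever $p\in E_a$.
\end{Definition}

For a set $B$ of processors, let $B\cdot a$ be $B$ together with the first processor of $E_a\setminus B$, if there is one. Note that $B\subseteq B'$ implies $B\cdot a\subseteq B'\cdot a$.

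\begin{Definition}[Commutative platform]
A platform is \emph{commutative} if, for every sequence of types $a_1,\dots,a_j$, the set $\emptyset\cdot a_1\cdots a_j$ is unchanged when the sequence is permuted. An instance $(\tau,\pi)$ is \emph{regular} if the deadlines are constrained or the platform is commutative.
\end{Definition}

Identical and uniform platforms are balanced and commutative. They stay balanced when affinities set some rates to zero. Writing a type as its vector of rates, the platform $\{(1,1),(2,1)\}$ is commutative and unbalanced, while $\{(1,1),(1,0)\}$ is balanced and non-commutative.

We denote by $L$ the binary length of $(\tau,\pi)$, and we put
\[
N\equals\sum_{i=1}^n\left\lceil\frac{P+D_i}{T_i}\right\rceil .
\]
This bounds the number of jobs whose windows overlap one hyperperiod. \emph{Complexity classes refer to the input size $L+N$.} In all our lower bounds $N=O(n)$, so they also hold for the ordinary input size.

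\section{Predictability and periodicity of \EDF{} schedules}\label{sec:per}

\subsection{Preliminary results}

We first need a quantitative form of predictability. Upon a balanced platform we write $\|x\|_w\equals\sum_Jw_J|x_J|$ for a vector indexed by jobs, where $w_J$ is the weight of the type of $J$. We put $\Lambda\equals(1+ms_{\max})^N$, where $s_{\max}$ is the largest rate.

\begin{Lemma}\label{lem:pred}
Consider at most $N$ jobs, and assume that the platform is commutative or that the FIFO rule is ignored. Let $r(t)$ and $r'(t)$ be the vectors of remaining work at time $t$ for the nonnegative real requirement vectors $e$ and $e'$. Then, for all $t$:
\begin{enumerate}
\item[(a)] if $e\le e'$, then $r(t)\le r'(t)$;
\item[(b)] $\|r(t)-r'(t)\|_1\le\Lambda\|e-e'\|_1$;
\item[(c)] if the platform is balanced, then $\|r(t)-r'(t)\|_w\le\|e-e'\|_w$.
\end{enumerate}
\end{Lemma}

\begin{proof}
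(a) Call the two schedules \emph{light} and \emph{heavy}. Suppose that $r(t)\le r'(t)$. Both assignments are constant on some interval $[t,t+\delta)$ and the remaining work is continuous. It therefore suffices to show that a job $J$ which runs in the heavy schedule and has $r_J(t)=r'_J(t)$ runs at least as fast in the light one.

Such a job is ready in both schedules. A task that is served before $J$ in the light schedule has the same job, or an earlier one, ready in the heavy schedule, so it is served before $J$ there too. By commutativity, the processors taken before $J$ in the light schedule are among those taken before $J$ in the heavy one. If the FIFO rule is ignored, the jobs served before $J$ in the light schedule form a subsequence of those in the heavy one, and the inclusion follows from the monotonicity of $B\mapsto B\cdot a$. This proves (a). The same argument shows that every processor busy in the light schedule is busy in the heavy one.

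By (a), we may replace $e$ and $e'$ by their coordinatewise minimum and maximum in (b) and (c). So we assume $e\le e'$.

(b) Suppose that at time $t$ the heavy schedule runs no job that is finished in the light one. Then the two assignments coincide, by induction along the priority order. Indeed, a job that is ready only in the heavy schedule is finished in the light one, so it gets no processor. A job that is ready only in the light schedule has an earlier job of its task that is ready only in the heavy one. That job found no free eligible processor, so neither does this one.

Hence $\Delta(t)\equals\|r'(t)-r(t)\|_1$ increases, at rate at most $ms_{\max}$, only while the heavy schedule runs some job $J$ after its light finishing time $f_J$. For a given $J$ this lasts at most $\Delta(f_J)$ time units, since positive rates are at least $1$. Thus $\Delta(t)\le\Delta(0)+ms_{\max}\sum_{f_J<t}\Delta(f_J)$, and (b) follows by induction on the finishing times.

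(c) The quantity $\|r(t)\|_w$ decreases at rate $\sum v_p$, the sum being over the busy processors. This rate is at least as large in the heavy schedule as in the light one. So $\|r'(t)-r(t)\|_w=\|r'(t)\|_w-\|r(t)\|_w$ does not increase.
\end{proof}

\subsection{The hyperperiod map of a regular instance}

Let $(\tau,\pi)$ be regular. If the deadlines are constrained we ignore the FIFO rule, which changes nothing up to the first deadline miss. Lemma~\ref{lem:pred} then always applies.

We replace each $O_i$ by $O_i\bmod T_i$. The original system is obtained from the new one by deleting jobs. The new one, delayed by $\lceil O_{\max}/P\rceil P$, is obtained from the original by deleting jobs. By Lemma~\ref{lem:pred}(a), one is \EDF-feasible if and only if the other is.

Extend the releases periodically to negative times. Let $\mathcal K$ be the set of jobs released before $0$ and due after $0$, and put
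\[
\mathcal X\equals\prod_{J\in\mathcal K}[0,C_J],\qquad S\equals\sum_{J\in\mathcal K}C_J .
\]

\begin{Definition}[Hyperperiod map]
For $x\in\mathcal X$, schedule the interval $[0,P)$ starting with remaining work $x_J$ for each $J\in\mathcal K$. Let $F(x)_J$ be the remaining work at time $P$ of the job of the same task released $P$ time units after $J$. Let $M(x)$ be the sum, over the jobs due in $(0,P]$, of their remaining work at their deadlines. Let $R(x)\equals\|F(x)-x\|_1+M(x)$.
\end{Definition}

By Lemma~\ref{lem:pred}, the maps $F:\mathcal X\to\mathcal X$ and $M$ are monotone and continuous, and $M$ is $N\Lambda$-Lipschitz for the $\ell_1$ norm. The sequence $x_k\equals F^k(0)$ is therefore nondecreasing and converges to a fixed point $x^*$ of $F$.

\begin{Lemma}\label{lem:fix}
For a regular instance the following are equivalent: (i) $\tau$ is \EDF-feasible; (ii) $M(x^*)=0$; (iii) $R$ has a zero in $\mathcal X$.
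\end{Lemma}

\begin{proof}
As long as no deadline is missed, $x_k$ is the remaining work at time $kP$. So (i) means that $M(x_k)=0$ for all $k$. This implies (ii) by continuity, and (ii) implies (iii). If $R(x)=0$, then $x_k\le x$ for all $k$ by induction, and $M(x_k)\le M(x)=0$.
\end{proof}

\subsection{The case of instances that are not regular}

Regularity cannot be dropped. Under the FIFO rule, a task whose job finishes early moves on to a job of lower priority. This changes the order in which the tasks choose their processors.

\begin{Theorem}\label{thm:period}
There is an \EDF-feasible arbitrary deadline system upon two processors, with rates in $\{0,1\}$, whose schedule has least eventual period $2P$.
\end{Theorem}

\begin{proof}
We give the tasks as $(O_i,C_i,D_i,T_i)$. Task $\tau_1=(0,1,3,2)$ may use both processors. Tasks $\tau_2=(0,2,2,6)$ and $\tau_3=(2,1,2,6)$ may use only processor~$1$. Tasks $\tau_4=(3,1,1,6)$ and $\tau_5=(2,4,6,6)$ may use only processor~$2$. Here $P=6$. Let $z$ be the remaining work of $\tau_5$ at the start of a hyperperiod. The six slots are assigned to the tasks as follows.
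\[
\begin{array}{c|c|c|c}
z&\text{processor }1&\text{processor }2&\text{next }z\\ \hline
0&2\ 2\ 3\ {-}\ 1\ {-}&1\ {-}\ 1\ 4\ 5\ 5&2\\
1&2\ 2\ 3\ {-}\ 1\ {-}&5\ 1\ 1\ 4\ 5\ 5&2\\
2&2\ 2\ 1\ 3\ 1\ 1&5\ 5\ 5\ 4\ 5\ 5&1
\end{array}
\]
No other work is carried over, no deadline is missed, and $z$ takes the values $0,2,1,2,1,\dots$
\end{proof}

All events of this schedule are at integer instants. It is thus a counterexample to Corollary~5 of~\cite{CG} as stated there for arbitrary deadlines, and Algorithm~1 of~\cite{CG} does not stop on it.

\section{Exact feasibility tests}\label{sec:tests}

\subsection{Regular instances upon unrelated platforms}

The sequence $x_k$ may never become stationary. The following gap replaces periodicity.

\begin{Lemma}\label{lem:gap}
For a regular instance one can compute in polynomial time a number $\gamma=2^{-\poly(L,N)}$ with the following property. If $\tau$ is \EDF-feasible, then $R$ has a rational zero of size $\poly(L,N)$. Otherwise $R\ge\gamma$ on $\mathcal X$. If all rates are in $\{0,1\}$, we may take $\gamma=1/(N(S+1))$.
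\end{Lemma}

\begin{proof}
The simulation that computes $R(x)$ has $O(N)$ steps. Each step compares affine expressions to find the next event. It then applies to the time and the remaining work an affine map with coefficients of size $\poly(L)$. Fix the outcomes of all the comparisons, and the signs of the coordinates of $F(x)-x$. This partitions $\mathcal X$ into finitely many regions, each defined by a system of strict and weak linear inequalities of size $\poly(L,N)$. On each region, $R$ is an affine function of size $\poly(L,N)$. By continuity the same formula holds on the closure of the region. The minimum of $R$ is therefore attained at a vertex of a polytope of size $\poly(L,N)$. It is either $0$ or at least $2^{-\poly(L,N)}$, and Lemma~\ref{lem:fix} gives the first claim.

If the rates are in $\{0,1\}$, the platform is balanced with $w=1$. So $F$ is $\ell_1$-nonexpansive and $M$ is $N$-Lipschitz. The $x_k$ are integral, so $x_S=x^*$, and $M(x_S)\ge1$ if $\tau$ is not \EDF-feasible. For any $y\in\mathcal X$,
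\[
\|(F(x_k)-F(y))^+\|_1\le\|F(\max(x_k,y))-F(y)\|_1\le\|(x_k-y)^+\|_1 .
\]
By induction, $\|(x_k-y)^+\|_1\le k\|F(y)-y\|_1$. Hence
\[
1\le M(\max(x_S,y))\le M(y)+NS\|F(y)-y\|_1\le N(S+1)R(y).\qedhere
\]
\end{proof}

\begin{Theorem}\label{thm:np}
For regular instances, \EDF-feasibility is in NP. Moreover, a regular instance that misses a deadline misses one before time $O_{\max}+2^{\poly(L,N)}P$.
\end{Theorem}

\begin{proof}
A zero of $R$ is a certificate, and it is checked by simulating one hyperperiod. If $\tau$ is not \EDF-feasible, then $M(x_k)=0$ implies $\|x_{k+1}\|_1-\|x_k\|_1=R(x_k)\ge\gamma$. The system with reduced offsets thus misses a deadline within $S/\gamma+1$ hyperperiods. The original system misses one at most $\lceil O_{\max}/P\rceil P$ time units later.
\end{proof}

\subsection{The particular case of balanced platforms}

We use the following result as a black box.

\begin{Theorem}[{\cite[Theorem 1, for $p=1$]{FK}}]\label{thm:fk}
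Given evaluation access to an $\ell_1$-nonexpansive map $G:[0,1]^d\to[0,1]^d$ and $0<\varepsilon<1$, a deterministic algorithm finds a dyadic point $u$ with $\|G(u)-u\|_1\le\varepsilon$. It uses $\poly(d,\log(1/\varepsilon))$ evaluations and bit operations, including the bits exchanged with the oracle.
\end{Theorem}

An arbitrary fixed point of $F$ may miss deadlines that $x^*$ meets. We therefore discount $F$, which yields a point below $x^*$.

\begin{Theorem}\label{thm:poly}
For regular instances upon balanced platforms, \EDF-feasibility can be decided in time $\poly(L,N)$. If the deadlines are constrained and all rates are in $\{0,1\}$, then $\poly(L)$ simulations of one hyperperiod suffice, and the time is $N\cdot\poly(L)$.
\end{Theorem}

\begin{proof}
Compute weights $w_a\ge1$ of polynomial size along a spanning forest of the graph of $\pi$. Let $\delta\equals\gamma/(2S+2)$ and $G\equals(1-\delta)F$. By Lemma~\ref{lem:pred}(c), $G$ is a contraction of $\mathcal X$ with factor $1-\delta$ for $\|\cdot\|_w$. Its fixed point $z$ is the limit of $G^k(0)\le F^k(0)$, so $z\le x^*$. If $\tau$ is \EDF-feasible, this gives $M(z)=0$. If it is not, then $M(z)\ge\gamma/2$ by Lemma~\ref{lem:gap}, because $\|F(z)-z\|_1=\delta\|F(z)\|_1\le\gamma/2$.

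It remains to approximate $z$. The coordinates $u_J=w_Jx_J/((S+1)\max_aw_a)$ turn $\mathcal X$ into a box in the unit cube, and $G$ into an $\ell_1$-contraction. Extend $G$ to the cube by first projecting each coordinate onto the box. A point with residual $\varepsilon$ is within $\varepsilon/\delta$ of the fixed point, and so is its projection. Theorem~\ref{thm:fk} thus gives, in polynomial time, a point $y\in\mathcal X$ with $\|y-z\|_1\le\gamma/(8N\Lambda)$. Then $|M(y)-M(z)|\le\gamma/8$, and $\tau$ is \EDF-feasible if and only if $M(y)<\gamma/4$.

In the particular case, the dimension is at most $n$, we may replace $\Lambda$ by $1$, and both $\log(1/\gamma)$ and $\log N$ are $\poly(L)$.
\end{proof}

\section{Hardness of exact feasibility tests}\label{sec:hard}

From now on the platform is fixed, and hidden constants depend on it. We first show that \EDF{} can execute programs for a stack machine, one pass per hyperperiod. The three lower bounds are then three programs.

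\subsection{Preliminary results}

\begin{Lemma}\label{lem:cases}
A non-commutative platform has types $a$ and $b$, and a set $B=\emptyset\cdot a_1\cdots a_j$, such that $a$ and $b$ have the same first processor $p$ outside $B$. Moreover their first processors $q_a$ and $q_b$ outside $B\cup\{p\}$ satisfy one of the following:
\begin{enumerate}
\item[(I)] $q_a$ exists and $q_a\notin E_b$;
\item[(II)] $q_a$ and $q_b$ exist and lie in $E_a\cap E_b$, with $s_{a,q_a}>s_{a,q_b}$ and $s_{b,q_a}\le s_{b,q_b}$.
\end{enumerate}
\end{Lemma}

\begin{proof}
Adjacent transpositions generate all permutations, so $B\cdot a\cdot b\ne B\cdot b\cdot a$ for some such $B$, $a$, $b$. This forces the first choices of $a$ and $b$ to be equal and their second choices to differ, where one second choice may be missing. If (I) fails for both namings of the two types, then $q_a$ and $q_b$ exist and are eligible for both types, which rank them in opposite orders. Since ties are broken by index, one of the two preferences is strict. This is (II), up to naming.
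\end{proof}

The machine has a stack of \emph{cells}, each with a type and a real \emph{signal}. We write the top on the left and omit the deeper cells, which are left unchanged. Consider a type $a$ with processors $p_1,\dots,p_k$, in order, and rates $s_1\ge\dots\ge s_k$. The following instructions act on cells of type $a$, with rational constants $c$ and $1\le j\le m+1$:
\[
\begin{array}{ll}
\ins{Push}(c):&()\mapsto(c),\\
\ins{Add}:&(x_1,\dots,x_j)\mapsto(x_1+\dots+x_j),\text{ called \ins{Move} if }j=1,\\
\ins{Pass}(b,p):&(x)\mapsto(x\,s_{b,p}/s_{a,p}),\text{ a cell of type }b,\text{ for }p\in E_a\cap E_b,\\
\ins{Cut}(c):&(x)\mapsto((x-c)^+,\min(x,c)),\\
\ins{Test}(c):&(x)\mapsto(x),\text{ and the program \emph{fails} if }x>c .
\end{array}
\]
If $k\ge2$, we put $\theta\equals s_k/s_1$ and $\rho\equals s_k/s_{k-1}$, and we also have:
\[
\begin{array}{ll}
\ins{Split}:&(x)\mapsto((1-\theta)x,\theta x),\\
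\ins{Compare}:&(x,y)\mapsto(x+y-v,v),\text{ where }v=\rho x+\rho(y-\rho x)^+,\\
\ins{Cross}:&(x,y)\mapsto((1-\rho)x+y,\rho x),\\
\ins{Add2}:&(x,y_1,\dots,y_j)\mapsto(x,y_1+\dots+y_j),\\
\ins{Drop}:&(x,y)\mapsto(x),\text{ allowed only if there is no other cell.}
\end{array}
\]
For the type $a$ of Lemma~\ref{lem:cases} there is one more instruction,
\[
\ins{Switch}:\quad(x)\mapsto(\alpha x,-\beta x).
\]
The rationals $\alpha$ and $\beta>0$ depend only on the platform and are determined below. In case (I) they satisfy $\alpha=1+\beta$.

\begin{Definition}[Loop]
A \emph{loop} is a sequence of instructions that maps a stack of one cell, or of two cells, to a stack of the same size and types. It begins with \ins{Move}, \ins{Move} in the first case, and with \ins{Compare}, \ins{Cross} in the second. It is executed repeatedly, starting from zero signals. It is \emph{$H$-bounded} if its constants lie in $[-H,H]$ and if, up to the first failure, all signals lie in $[-H,H]$ and the signals between passes are nonnegative.
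\end{Definition}

\begin{Lemma}\label{lem:real}
From an integer $H\ge1$ and an $H$-bounded loop of $\ell$ instructions, one can construct in polynomial time a system that is \EDF-feasible if and only if the loop never fails. It has $\Theta(\ell)$ tasks, and $N=O(\ell)$.

If the loop has no \ins{Switch}, all tasks have the same period and constrained deadlines. If in addition $H$ and the constants come from a fixed finite set, all task parameters are $O(\ell)$. If the loop has a \ins{Switch}, there is one further task, whose period divides the common period and whose deadline is twice its period.
\end{Lemma}

\begin{proof}
A cell is a pending job, and the stack lists the cells by decreasing priority. The remaining work of a cell is its signal plus a \emph{nominal value} that does not depend on the signals.

An instruction consists of a bounded number of consecutive time intervals, called \emph{frames}. In a frame, some cells (the \emph{inputs}) finish, and new jobs are released at its start. \emph{Blockers} are new jobs of highest priority that keep one processor each and finish exactly at the end of the frame. Thus $h$ blockers of type $a$ occupy $p_1,\dots,p_h$. The other new jobs outlast the frame and become cells, below the inputs and above the deeper cells. Each receives a constant amount of work minus a quantity that becomes its signal.

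In every frame, the jobs that we mention together occupy a fixed set of processors at all times. The one exception is in \ins{Drop}, where there is no deeper cell. The deeper cells therefore receive work that is independent of the signals, and their signals are preserved. We take the nominal values of the inputs larger than the bound on the signals, and the frame long enough for the inputs to finish. Jobs have type $a$ unless stated otherwise.

\medskip\noindent\emph{The frames.}

\ins{Push}$(c)$ releases a cell whose requirement includes the term $c$.

\ins{Add} uses $k-1$ blockers and one new cell. The inputs run one after the other on $p_k$, and the new cell gets the rest of the frame.

\ins{Cut}$(c)$ is a \ins{Move} with a second new cell, of priority between the input and the first. This second cell is released at the instant where the input would finish if $x=c$. It receives a constant minus $(x-c)^+$, and the lower cell receives $c-\min(x,c)$.

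\ins{Pass}$(b,p)$ blocks the processors that $a$ prefers to $p$, so that the input runs on $p$, and releases $|E_b|$ cells of type $b$. The input finishes at a constant time plus $x/s_{a,p}$. Each new cell has one constant rate before this instant and another after it, so its signal is $x/s_{a,p}$ times its increase in rate. These increases sum to $s_{b,p}$, since the new cells together gain exactly the processor $p$. An \ins{Add} of type $b$ collects them.

\ins{Test}$(c)$ is \ins{Pass}$(a,p_1)$, which has no blockers, with a special deadline given below. \ins{Split} also begins with the first frame of \ins{Pass}$(a,p_1)$. The last of the $k$ new cells goes from no processor to $p_k$, so its signal is $\theta x$. We add the other $k-1$ cells.

\ins{Compare} and \ins{Cross} use $k-2$ blockers and two new cells. Let $X$ and $Y$ be the remaining work of the upper and lower inputs. The later of them finishes after $(X+(Y-\rho X)^+)/s_{k-1}$ time units, and the lower new cell then starts on $p_k$. It receives a constant minus $\rho X+\rho(Y-\rho X)^+$. Both processors are always busy, so the two new signals sum to $x+y$. Nominal values with $Y_0=\rho X_0$ give \ins{Compare}. Nominal values with $\rho X_0-Y_0>2H$ give \ins{Cross}.

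\ins{Add2} is an \ins{Add} in which the top cell takes the place of the last blocker without finishing. In \ins{Drop} the second cell runs to completion on $p_2$, while the top cell runs on $p_1$ without finishing. Both instructions end with a \ins{Move} of the top cell.

\ins{Switch} uses two consecutive jobs $J$ and $J'$ of one task of type $a$, both already released. A \ins{Move} transfers the input signal $x$ to $J$. The next frame has, by decreasing priority: blockers that occupy $B$; the job $J$; a new cell $Y$ of type $b$; the job $J'$; in case (I) only, $|E_b|$ new cells of type $b$; and $|E_a|$ new cells of type $a$, which we call the \emph{last group}. Until $J$ finishes, $J$ runs on $p$, $Y$ runs on $q_b$ if it exists, and $J'$ is not ready. Afterwards $Y$ runs on $p$ and $J'$ runs on $q_a$. The occupied set is always $B\cup E_a\cup E_b$ in case (I), and $B\cup E_a$ in case (II). As in \ins{Pass}, each signal is $x/s_{a,p}$ times an increase in rate.
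\begin{itemize}
\item In case (I) the last group loses $q_a$, so its signals sum to $-\beta x$ with $\beta=s_{a,q_a}/s_{a,p}$. The signal of $J'$ is $\beta x$. The cells of type $b$ together gain $p$, so their signals sum to $xs_{b,p}/s_{a,p}$.
\item In case (II) the last group exchanges $q_a$ for $q_b$, so its signals sum to $-\beta x$ with $\beta=(s_{a,q_a}-s_{a,q_b})/s_{a,p}$.
\end{itemize}
We collect the cells above the last group into one cell of type $a$, using \ins{Add} and \ins{Pass} through $p$. Its signal is a constant $\alpha$ times $x$, and $\alpha=1+\beta$ in case (I). We then collect the last group by \ins{Add2}.

\medskip\noindent\emph{Requirements.}
The requirement of a cell is the nominal value it needs in the frame where it finishes, plus the constant part of all the work it receives earlier (plus $c$ for \ins{Push}$(c)$). So no cell finishes too early. There are two exceptions to the choice of nominal values.

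First, $J$ and $J'$ must have the same requirement $C$. We end the frame in which $J$ finishes $H+1$ time units after its nominal finishing time. The work that $J$ or $J'$ receives before the frame in which it finishes is then $O(H)$, whatever $C$ is. We choose $C$ large enough, and after that the lengths of these two frames.

Second, the inputs of the first instruction have nominal value $0$. The frames of \ins{Move} and \ins{Compare} remain correct, since these signals are nonnegative. An absent input then acts as a zero signal, which starts the first pass correctly.

\medskip\noindent\emph{Releases and deadlines.}
Choose $T$ so that $C$ and the length of every instruction are less than $T/2$. Give each instruction a \emph{block} of length $4T$, and put $P=4\ell T$. Each job other than $J$ and $J'$ belongs to its own task of period $P$, whose offset is its release time in $[0,P)$. The cells left after the last instruction are the inputs of the first instruction in the next period. If there is a \ins{Switch}, we add a task $\nu=(0,C,2T,T)$ of the type $a$ of Lemma~\ref{lem:cases}. Times below are relative to the start of a block.

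An instruction other than \ins{Switch} has its frames inside $(T/2,T)$. The jobs that finish in it get distinct deadlines in $(2T,3T)$, in the required priority order. The input of \ins{Test}$(c)$ is instead due at the instant where it would finish if $x=c$.

In a \ins{Switch}, the jobs $J$ and $J'$ are those of $\nu$ released at $0$ and $T$, which are due at $2T$ and $3T$. Blockers occupy $E_a$ during $[0,T)$, and the frames start at $T$ and end before $3T/2$. The other jobs that finish in this instruction get distinct deadlines in $(3T/2,4T)$, placed around $2T$ and $3T$ so as to give the required order.

These deadlines produce the intended priorities. Indeed, each instruction consumes an initial segment of the stack, and the jobs that finish in it are meant to precede all the jobs that outlast it.

Every other job of $\nu$ is released more than $T/2$ before the next frame. Its deadline is earlier than those of all pending cells, except possibly the input of one \ins{Test}. As $\nu$ has at least two eligible processors, this job runs at once and finishes before the next frame, independently of the signals. So the signals are also preserved between instructions.

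By induction over the frames, the \EDF{} schedule executes the loop up to its first failure. The input of a \ins{Test} misses its deadline exactly when the test fails, and until then all other jobs meet their deadlines. The cells created by the first instruction finish in the second, so the window of every job of period $P$ meets at most $\ell$ blocks. Its deadline is therefore constrained.

Finally, multiply all times and requirements by a common denominator. If $H$ and the constants come from a fixed finite set, then $T$ and this denominator can be taken bounded.
\end{proof}

We record two derived operations. A \emph{translation} of the top signal is a \ins{Push} followed by an \ins{Add}. Next, suppose that a component of the graph of $\pi$ is unbalanced. It has a cycle along which the factors of \ins{Pass} have a product different from $1$, since otherwise weights could be defined along a spanning tree. Following this cycle in either direction multiplies the top signal by $\lambda$ or by $1/\lambda$, for a fixed rational $\lambda>1$. We call these operations \emph{amplification} and \emph{attenuation}. They are available for every type of the component, by passing to the cycle and back along the same path. Some type on the cycle has two different positive rates, since otherwise the product would be $1$. This type has $k\ge2$ and $\theta<1$.

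\begin{Corollary}\label{cor:long}
Upon every unbalanced platform there are constrained deadline systems with a common period of the following two kinds: (i) \EDF-feasible systems whose states at the multiples of $P$ are all different; (ii) for each $j$, a system with $O(j)$ tasks and parameters $O(j)$ whose first deadline miss occurs after $2^{\Omega(j)}$ hyperperiods.
\end{Corollary}

\begin{proof}
For (i), use the loop $x\mapsto x/\lambda+1$. For (ii), use \ins{Push}$(1)$, $j$ attenuations, \ins{Add} and \ins{Test}$(1)$.
\end{proof}

So the number of hyperperiods in Theorem~\ref{thm:np} cannot be made polynomial, even in the numerical values of the parameters.

\subsection{Constrained deadline systems upon unbalanced platforms}

Fix a type $a$ with $\theta<1$ for which amplification and attenuation are available. It is convenient to program with the following \emph{ideal} instructions: \ins{Push}$(c)$; \ins{Add}; \ins{Scale}$(c)$, which multiplies the top by a rational $c\ge0$; \ins{Dup}, which copies the top; \ins{Swap}, which exchanges the top two cells; and
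\[
\ins{Mix}:\quad(x,\,x+d)\mapsto(x+\rho d-\rho^2d^+,\;x+\rho d^+).
\]

\begin{Lemma}\label{lem:ideal}
Let an ideal program of binary size $s$ compute a function $g_0$ from one cell to one cell, and let $0<\eta<1$. In time $\poly(s,\log(1/\eta))$ one can construct a program that computes a nondecreasing function $g$ with $|g-g_0|\le\eta$ on $[0,1]$. This program has no \ins{Switch} or \ins{Test}, and its only constants are $\pm1$. On an input $x\in[0,1]$, its signals are $O(1+|g(x)|)$.
\end{Lemma}

\begin{proof}
We first show how to multiply the top signal by any rational $c>0$, up to a relative error $\delta$. Splitting the top $j$ times, amplifying it, and adding the pieces back multiplies it by $\mu_j\equals1+(\lambda-1)(1-\theta)^j$. Start from the power of $\lambda=\mu_0$ that lies in $(c/\lambda,c]$. For $j=1,2,\dots$, multiply by $\mu_j$ as long as the product stays at most $c$. After stage $j$ the product exceeds $c/\mu_j$. Bernoulli's inequality gives $\mu_j^{1/(1-\theta)}\ge\mu_{j-1}$, so each stage uses a bounded number of factors. Thus $O(\log(1/\delta))$ stages suffice.

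We now let each signal be the ideal value of its cell times a known positive \emph{factor}. Let $\phi_1$ and $\phi_2$ be the factors of the top two cells, and replace zero constants by $\delta$.
\begin{itemize}
\item \ins{Scale} only changes a factor. \ins{Push}$(c)$ is \ins{Push}$(\pm1)$ with factor $1/|c|$. \ins{Dup} is \ins{Split}.
\item For \ins{Add}, multiply the top so that its factor becomes $\phi_2$, and add.
\item For \ins{Mix}, multiply the top so that its factor becomes $\phi_2/\rho$, and apply \ins{Compare}. The results are those of \ins{Mix}, with factors $\phi_2/\rho$ and $\phi_2$.
\item For \ins{Swap}, attenuate the top until $\phi_1\le\delta\phi_2$, and apply \ins{Cross}. The values $(x,y)$ become $(y+(1-\rho)x\phi_1/\phi_2,\,x)$, with factors $\phi_2$ and $\rho\phi_1$.
\end{itemize}
At the end we bring the factor back to $1$. The errors of the multiplications are charged to the values. Each ideal instruction is thus reproduced with an error $O(\delta)$ times one plus the largest value. The values on $[0,1]$, and the Lipschitz constants of all segments of the ideal program, are $2^{O(s)}$. So $\delta=\eta2^{-O(s)}$ suffices. The largest $|\log\phi|$ grows by $O(s+\log(1/\delta))$ per instruction, so the program has polynomial length. All its instructions preserve the coordinatewise order, so $g$ is nondecreasing.

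On $[0,1]$ its signals are bounded by $\lambda^e$, for some $e$ linear in its length. Insert $e$ attenuations at the start and after every \ins{Push}, and $e$ amplifications at the end. All the other instructions used are positively homogeneous. So $g$ is unchanged and the signals are bounded as required.
\end{proof}

\begin{Theorem}\label{thm:nphard}
Upon every unbalanced platform, \EDF-feasibility is strongly NP-hard, even for constrained deadlines and a common period.
\end{Theorem}

\begin{proof}
We reduce from Max-Cut~\cite{GJS}. Given a graph with vertices $1,\dots,h$ and edge set $\mathcal E$, and an integer $1\le K\le|\mathcal E|$, we ask whether some cut has at least $K$ edges. The signal will move slowly up through $[0,1]$, and it will be stopped only if it meets the code of such a cut.

Let $\kappa\equals\rho/(1+\rho)\le1/2$, and define $V:[0,1]\to[0,1]$ by
\[
V(\xi)\equals\max\left(\frac{\kappa-\xi}{\kappa},\frac{\xi-\kappa}{1-\kappa}\right).
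\]
Choose $r=O(\log(2|\mathcal E|))$ with $2|\mathcal E|(1-\kappa)^r\le1/4$, and put
\[
b_i(x)\equals V^{ir}(x),\qquad \psi(x)\equals\sum_{ij\in\mathcal E}|b_i(x)-b_j(x)| .
\]
By convexity in $(b_1,\dots,b_h)\in[0,1]^h$, the value $\psi(x)$ never exceeds the maximum cut. The map $V^r$ sends each of its intervals of linearity onto $[0,1]$, and these intervals have length at most $(1-\kappa)^r$. Choosing $b_h,b_{h-1},\dots,b_1,x$ successively as preimages, we can bring every $b_i(x)$ within $(1-\kappa)^r$ of a prescribed bit. So $\psi$ comes within $1/4$ of the maximum cut. Also $\psi(0)=0$, because $V(0)=V(1)=1$.

Write a pair of cells as $(x-\kappa d,\,x+(1-\kappa)d)$. In these coordinates \ins{Mix} preserves $x$ and replaces $d$ by $\max(-\rho d,\rho^2d)$. If $d=t\xi$ for a constant $t>0$, then subtracting $t\kappa$ from $d$ (by translating both cells) and applying \ins{Mix} gives $d=\rho\kappa tV(\xi)$. Start from the pair $((1-\kappa)x,(2-\kappa)x)$, for which $d=x$. After $j$ rounds we have $d=(\rho\kappa)^jV^j(x)$. Put $\varepsilon\equals\kappa(\rho\kappa)^{hr}$. A convex combination of the two cells then gives an ideal program of polynomial size for each function $x\pm\varepsilon b_i(x)$.

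From programs for $f_1$ and $f_2$, the instructions \ins{Dup} and \ins{Swap} produce the pair $(f_1(x),f_2(x))$. The top results of \ins{Mix} on $(x+\varepsilon b_i,x+\varepsilon b_j)$ and on $(x-\varepsilon b_i,x-\varepsilon b_j)$ sum to $2x-\rho^2\varepsilon|b_i-b_j|$. The other results are discarded by \ins{Swap}, \ins{Scale}$(0)$ and \ins{Add}. Averaging over the edges and adding a constant, we obtain an ideal program for
\[
g_0(x)=x+\varepsilon'\left(K-\tfrac12-\psi(x)\right),\qquad\varepsilon'\equals\frac{\rho^2\varepsilon}{2|\mathcal E|}.
\]

Let $g$ be given by Lemma~\ref{lem:ideal} with $\eta=\varepsilon'/8$. Consider the loop that applies $g$ and then \ins{Test}$(1)$. Since $g(0)>0$ and $g$ is nondecreasing, the signals between passes are nonnegative. Since $g\le2$ on $[0,1]$, the loop is $H$-bounded for a constant $H$.

If some cut has at least $K$ edges, then $g(\hat x)\le\hat x-\varepsilon'/8$ for some $\hat x\in[0,1]$. The iterates of $g$ from $0$ never exceed $\hat x$, so the loop never fails. Otherwise $g(x)\ge x+3\varepsilon'/8$ on $[0,1]$, and the loop fails. Lemma~\ref{lem:real} completes the reduction, with polynomially bounded parameters.
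\end{proof}

\subsection{Arbitrary deadline systems upon non-commutative platforms}

The instruction \ins{Switch} allows more work in one job to produce less work in another. For a rational $\sigma<-1$, the \emph{fold} with breakpoint $c$ is the map that fixes $x\le c$ and sends $x\ge c$ to $c+\sigma(x-c)$.

\begin{Lemma}\label{lem:fold}
For every non-commutative platform there is a rational $\sigma<-1$ such that each fold with a rational breakpoint is computed by a program of bounded length, on a stack that consists of one cell of the type $a$ of Lemma~\ref{lem:cases}. If the component of $a$ is unbalanced, the folds can be applied to the top of any stack, for every type of that component.
\end{Lemma}

\begin{proof}
Suppose that the component is unbalanced. Apply \ins{Switch}, attenuate the top $e$ times with $|\alpha|\lambda^{-e}<\beta$, add, and amplify sufficiently often. This multiplies the top signal by some $\sigma<-1$. For another type of the component, pass to $a$ and back. A fold is \ins{Cut}$(c)$, this multiplication, and \ins{Add}.

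If the component is balanced, case (II) is impossible, so $\alpha=1+\beta$. Put $t=(x-c)^+$. The instruction \ins{Cut}$(c)$ gives $(t,x-t)$. Then $j$ repetitions of \ins{Switch}, \ins{Add2} give $(\alpha^jt,\,x-\alpha^jt)$. After \ins{Cross} and \ins{Drop} the signal is $x-\rho\alpha^jt$. This is a fold with $\sigma=1-\rho\alpha^j$, and $\sigma<-1$ for $j$ large enough.
\end{proof}

We have no control over the value of $\sigma$. The next lemma shows that any value will do.

\begin{Lemma}\label{lem:interp}
Fix rationals $\sigma<-1$, $z_1<\dots<z_r$ and $U\ge1$. There is a rational $\Gamma\ge U$ with the following property. Given rationals $t_1,\dots,t_r\in[-U,U]$, one can compute in polynomial time a composition $\Phi$ of a fixed number of rational folds and translations such that
\[
\Phi(z_j+\xi)=t_j+\Gamma\xi\qquad\text{for all $j$ and all }|\xi|\le U/\Gamma .
\]
The construction is also effective in the fixed data.
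\end{Lemma}

\begin{proof}
We first send all the $z_j$ to one point, with one common slope, without ever placing a breakpoint on the image of a $z_j$. Consider a fold whose breakpoint lies between the two highest distinct images. It moves only the highest image, and multiplies the slope there by $\sigma$. By the choice of the breakpoint, it can leave that image highest, put it exactly on the second image, or put it just below the second image.

Begin by folding $z_r$ alone, leaving it highest. Suppose that $z_{j+1},\dots,z_r$ have a common highest image with slope $\sigma^e$, and that $z_1,\dots,z_j$ have not moved. Fold the common image to just below $z_j$, so that its slope is $\sigma^{e+1}$. Fold $z_j$ alone $e$ times, leaving it highest, and once more onto the common image. Continue down to $j=1$, and translate the common image to $0$. Let $\omega$ be the final slope.

For each $j$, some fold acts on $z_j$ alone. Move its breakpoint by $d_j$. There is an $\epsilon>0$ such that no image crosses a breakpoint when $|\xi|$ and all the $|d_j|$ are at most $\epsilon$. The composition then sends $z_j+\xi$ to $\omega\xi+\omega_jd_j$, for fixed rationals $\omega_j\ne0$.

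On a bounded set, multiplication by $\sigma$ is a fold with a breakpoint far to the left, followed by a translation. Append $i$ such multiplications, and put $\Gamma=\omega\sigma^i$ and $d_j=t_j/(\omega_j\sigma^i)$. We choose $i$ large enough, and of the right parity, so that $\Gamma\ge U$, $U/\Gamma\le\epsilon$ and $U/|\omega_j\sigma^i|\le\epsilon$ for all $j$.
\end{proof}

\begin{Theorem}\label{thm:pspace}
Upon every non-commutative platform, \EDF-feasibility of arbitrary deadline systems is PSPACE-hard. This holds with two distinct periods, and with $n$ and $N$ bounded by constants that depend only on the platform.
\end{Theorem}

\begin{proof}
Consider a deterministic machine with states $1,\dots,Q$, of which $Q$ is halting, and a queue of $h$ symbols from $\{0,\dots,A-1\}$. In state $q$ it removes the first symbol $u$, appends a symbol $u'$, and enters a state $q'$, where $u'$ and $q'$ depend on $(q,u)$. Such a machine simulates a linear-space Turing machine, with one rotation of the queue per step. So there is a fixed machine for which halting from a given configuration is PSPACE-complete.

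Apply Lemma~\ref{lem:interp} with $U=(Q+1)A$ to the point $0$ and the points $qA+u$, for $1\le q<Q$ and $0\le u<A$. Encode the configuration $(q,u_1\cdots u_h)$ by
\[
qA+u_1+\xi,\qquad\text{where}\quad\xi=\sum_{i=2}^hu_i\Gamma^{1-i}\in[0,A/\Gamma]\subseteq[0,1/2].
\]
Give the point $0$ the code of the initial configuration as its target, and give $qA+u$ the target $q'A+u'\Gamma^{1-h}$. Then $\Phi$ maps the code of each non-halting configuration to the code of the next one. A code exceeds $QA-1/2$ exactly when its state is $Q$.

By Lemma~\ref{lem:fold}, applying $\Phi$ and then \ins{Test}$(QA-1/2)$ gives a loop of fixed length. It is $H$-bounded for a constant $H$, and its constants have $O(h)$ bits. It fails if and only if the machine halts. We conclude by Lemma~\ref{lem:real}, since PSPACE is closed under complement.
\end{proof}

When $\rho=1$, the instruction \ins{Cross} is an exact swap and \ins{Compare} is $(x,y)\mapsto(\min(x,y),\max(x,y))$. We can then keep two counters with unlimited precision.

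\begin{Theorem}\label{thm:undec}
Let $\pi$ be an unbalanced, non-commutative platform with a connected graph. Suppose that the positive rates of some type satisfy $s_1>s_{k-1}=s_k$. Then \EDF-feasibility of arbitrary deadline systems upon $\pi$ is undecidable, even with two distinct periods. In particular, this holds upon three processors with the two types $(2,1,1)$ and $(2,1,2)$.
\end{Theorem}

\begin{proof}
We use cells of the given type, so that $\theta<1$ and $\rho=1$. Two families of maps can be applied exactly to the top signal.
\begin{enumerate}
\item[(A)] Every map from a finite set of rationals to the rationals. This follows from Lemmas~\ref{lem:fold} and~\ref{lem:interp}, with $\xi=0$.
\item[(B)] Every increasing continuous piecewise affine map with finitely many pieces, rational data, and slopes that are powers of $\lambda$. Indeed \ins{Cut}, an amplification or attenuation, and \ins{Add} change the slope to the right of one point.
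\end{enumerate}

Take a two-counter machine with states $0,\dots,Q$. It starts in state $0$ with zero counters and never returns to state $0$. Whether it reaches the halting state $Q$ is undecidable~\cite{Minsky}. By inserting idle steps, we may assume that each step acts on the first counter and then exchanges the two counters. The action is an increment, no change, or a decrement that branches on whether the counter was zero and leaves a zero counter unchanged.

Encode the counter value $c$ by $1-\lambda^{-c}\in[0,1)$, and put $G\equals\lambda+1$. Between passes the stack is $(y,\,Gq+x)$, where $q$ is the state and $x$, $y$ encode the first and second counters. Initially it is $(0,0)$. A pass has four stages.

\emph{Stage 1.} Since $y\le Gq+x$, the instructions \ins{Compare}, \ins{Cross} give $(Gq+x,\,y)$. We apply \ins{Test}$(GQ-1)$, which fails exactly when $q=Q$.

\emph{Stage 2.} Let $e$ be $-1$, $0$ or $1$ when state $q$ increments, keeps or decrements the counter, respectively. Put $x'\equals1-\lambda^e(1-x)$. For $0\le q<Q$, the maps $Gq+x\mapsto Gq+x'$ send the intervals $[Gq,Gq+1]$ to disjoint intervals in the same order, because $x'\in[1-\lambda,1]$. Each gap can be bridged by two pieces whose slopes are powers of $\lambda$. So (B) replaces the top by $z=Gq+x'$. The new counter has code $(x')^+$. We have $x'<0$ only when a zero counter was decremented, and then $x'=1-\lambda$.

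\emph{Stage 3.} Repeated use of \ins{Cut} divides $z$, at the points $Gj$ and $Gj+1$ for $0\le j<Q$, into pieces that sum to $z$. The piece of $[Gj,Gj+1]$ is $\min(1,(z-Gj)^+)$, and these pieces sum to $q+(x')^+$. The other pieces sum to $f\equals\lambda q+\min(x',0)$. Push two zeros. With \ins{Cross} and \ins{Add2}, each piece can be added to either of these two cells. We obtain $(f,\,q+(x')^+,\,y)$.

\emph{Stage 4.} The signal $f$ equals $\lambda q$ or $\lambda q+1-\lambda$. It takes finitely many values and determines both $q$ and the next state $q'$. Using \ins{Split}, \ins{Cross} and (A), we replace it by the two cells $(Gq',-q)$. Then \ins{Add2}, \ins{Cross}, \ins{Add2} give $((x')^+,\,Gq'+y)$, which encodes the next configuration.

The signals between passes lie in $[0,GQ+1]$, so the loop is $H$-bounded for a computable $H$. It fails if and only if the machine halts, and Lemma~\ref{lem:real} applies.

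The platform with types $a=(2,1,1)$ and $b=(2,1,2)$ is connected and unbalanced. It is non-commutative because $\emptyset\cdot a\cdot b=\{1,3\}$ and $\emptyset\cdot b\cdot a=\{1,2\}$.
\end{proof}

The condition $s_1>s_{k-1}=s_k$ holds for some type of every unbalanced platform in which each processor has an identical copy. We can now state the classification.

\begin{Corollary}\label{cor:main}
Fix a platform, and measure the input size by $L+N$. For constrained deadline systems, \EDF-feasibility is polynomial if the platform is balanced, and strongly NP-complete otherwise. For arbitrary deadline systems the same holds if the platform is commutative, and the problem is PSPACE-hard if it is not.
\end{Corollary}

\begin{proof}
Combine Theorems~\ref{thm:np}, \ref{thm:poly}, \ref{thm:nphard} and~\ref{thm:pspace}.
\end{proof}

\section{Conclusion}\label{sec:concl}

Assuming $\mathrm P\ne\mathrm{NP}$, we have identified exactly the platforms upon which global \EDF{} has an exact test that is polynomial in the cost of one hyperperiod. They are the balanced platforms for constrained deadlines, and the balanced commutative platforms for arbitrary deadlines. There, additional work is passed from job to job without being amplified or reversed. Amplification makes the problem NP-hard, and reversal makes it PSPACE-hard. Together they can make it undecidable, in which case no computable feasibility interval exists.

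Some questions remain. We have not determined all the non-commutative platforms upon which the problem is decidable. Our lower bounds do not cover implicit deadlines. We have also not classified the variant in which processors are reassigned only at integer instants, which differs from our model when some rate exceeds $1$.

\end{document}
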